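# Querying in Rounds: The Price of Batching in Conformal Prediction with a Query Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction with Query Oracle (CPQ), due to Noorani, Kiyani, Pappas and Hassani, builds prediction sets from samples of a black-box generative model. Its query policy aims to minimize the missing mass under an average budget of $B$ queries, and it inspects each response before requesting the next. We ask how much is lost when queries must be issued in $r$ parallel rounds. We assume a perfect oracle, as the optimality analysis of CPQ does, and consider policies that learn about a prompt only through its responses. With one round, the worst-case excess missing mass over the optimal allocation tends to $0.1303\ldots$ as $B\to\infty$. For large $B$ and all $r\ge2$, it equals
$$\left[\Theta\!\left(\frac{1+(\log\log B)/r}{\log B}\right)\right]^{r-1}$$
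up to an additive $B^{-\gamma}$, for any fixed $\gamma\in(0,1/2)$, with constants depending only on $\gamma$. Each further round therefore gains only about a logarithmic factor. The lower bound holds for every such policy, even with unlimited calibration data. It also bounds from below the fraction of uninformative prediction sets, at any fixed coverage level.

## 1 Introduction

A prediction set for a language model is usually assembled from sampled responses. If the correct response was never sampled, no selection among the samples can cover it. The probability of this event is the *missing mass*. Noorani et al. [1] build CPQ around this quantity. They add a fallback label `EE` ("everything else") to preserve coverage, and they allocate a query budget across prompts so that the fallback is rarely needed.

Their first principle describes the optimal allocation: query each prompt until the decrease in missing mass per query falls to a common threshold. Their algorithm estimates this decrease from the number of responses seen exactly twice, and updates the estimate after every query. Their "Vanilla" baseline instead requests $B$ responses at once. These two policies are at opposite ends of a trade-off. Vanilla is fully parallel, while the adaptive rule needs one round of interaction per response. This raises the question we study: *how close to the optimal allocation can a black-box policy come in $r$ rounds?*

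One might expect a few rounds to suffice. In batched bandits, two rounds already give polynomially small average regret [2, 3]. We show that missing mass behaves differently, and we determine the trade-off up to a constant factor per round. Unless stated otherwise, the results assume a perfect oracle, a large budget, and policies that see only the responses.

1. **One round.** No allocation $T(x)$ improves on Vanilla by more than $\kappa=0.1303\ldots$ in missing mass. This holds at every integer budget and for every oracle, perfect or not. The constant is sharp (Theorem 3.1).

2. **A lower bound for $r$ rounds.** We construct populations on which every $r$-round policy has the excess displayed in the abstract, as long as that quantity exceeds $B^{-\gamma}$. On these populations the optimal allocation never needs `EE`, while every valid $r$-round procedure needs it with at least that probability (Theorem 3.4).

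3. **A matching policy.** We replace the doubleton estimate by a confidence set built from the frequency counts, and query as far as every distribution in the set permits (Theorem 4.1). For fixed $r\ge2$, the resulting minimax rate is $\Theta((\log\log B/\log B)^{r-1})$.

4. **The role of sample-only access.** If every response arrives with its probability, two rounds achieve excess $O(B^{-1/3})$ (Proposition 4.3). From samples alone, this accuracy takes $(1/3+o(1))\log B/\log\log B$ rounds.

### 1.1 Related works

We describe the closest work here and give further background in Section 5.

**Query allocation.** The CPQ paper [1] characterizes the optimal allocation for known response distributions and proves coverage for its algorithm. It does not bound the gap between the two. Zheng and Zhu [4] learn an input-dependent sample count for continuous responses and prove gains over uniform allocation under separated modes. Nguyen et al. [5] allocate a reasoning budget after a pilot batch, which is a two-round scheme. To our knowledge, no earlier work bounds the excess missing mass in terms of the number of rounds.

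**Extrapolating the unseen.** From $s$ samples, discoveries can be predicted up to a horizon of order $s\log s$ and no further [6, 7]. Polyanskiy and Wu [8] found the optimal error exponent at fixed extrapolation ratios, and Eriksson [9] sharpened the upper bound. These results concern a single extrapolation with additive error. Our lower bound must defeat $r-1$ adaptive extrapolations within one construction. Our upper bound needs errors relative to a margin that shrinks from round to round.

## 2 Problem formulation

Let $X$ be a continuously distributed prompt, and let $p_X$ be the distribution of its label $Y$ on a countable space. We call the law of $(X,p_X)$ a *population*. A *perfect* oracle returns independent samples from $p_X$. This is the assumption of [1, Section 3], and we make it throughout except in the first part of Theorem 3.1.

Let $Z_t$ be the set of the first $t$ responses. The realized and expected missing masses are
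$$M_t=\sum_{y\notin Z_t}p_y,\qquad \theta_p(t)=\mathbb E_pM_t=\sum_y p_y(1-p_y)^t .$$
An *allocation* is a map $T:\mathcal X\to\{0,1,\dots\}$, chosen with knowledge of every $p_x$. Our benchmark is the value of the problem solved by the first principle of CPQ:
$$\mathrm{OPT}(B)=\inf\{\mathbb E\,\theta_{p_X}(T(X)):\ \mathbb E\,T(X)\le B\}.$$

An **$r$-round policy** chooses cumulative query counts $0=T_0\le T_1\le\dots\le T_r=T$. Each $T_i$ is a function of the first $T_{i-1}$ responses and of internal randomness. Like the query module of CPQ, the policy is *sample-only*: it does not read $x$. It may depend on the population in any way, which allows for unlimited calibration data.

> **Minimax excess missing mass in $r$ rounds**
> $$R_r(B)=\sup_{\text{populations}}\Big[\inf_{\substack{r\text{-round policies}\\ \mathbb ET\le B}}\mathbb E M_T-\mathrm{OPT}(B)\Big].$$

The missing mass controls how often sets are uninformative. If $C\subseteq Z_T\cup\{\mathtt{EE}\}$ has coverage at least $1-\alpha$, then a union bound gives
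$$\Pr(\mathtt{EE}\in C)\ge \mathbb EM_T-\alpha. \tag{1}$$
Conversely, suppose $\mathbb EM_T=\alpha+\varepsilon$ with $\varepsilon>0$. Output $Z_T$ and add `EE` independently with probability $\varepsilon/(\alpha+\varepsilon)$. The coverage is then $1-\alpha$. So at fixed $\alpha$, bound (1) is tight up to a constant factor. We do not optimize the secondary objective of [1], the number of listed labels.

## 3 Limits of Querying in Rounds

Logarithms are natural. All proofs are in Appendix A.

### 3.1 One round: the value of adaptive allocation

Define
$$\kappa=\max_{0<w<1}(1-w)\,w^{1/(1-w)}=0.1303\ldots$$

**Theorem 3.1 (One Round).** Let $B\ge1$ be an integer and let $\pi(y\mid x)$ be any oracle. Every allocation with $\mathbb ET(X)\le B$ satisfies
$$\Pr(Y\notin Z_B)\le\Pr(Y\notin Z_{T(X)})+\kappa .$$
The constant is sharp even for a perfect oracle: $R_1(B)\to\kappa$ as $B\to\infty$ through the integers.

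Thus the optimal allocation gains at most about 13 percentage points over Vanilla. We next ask how quickly additional rounds recover this gain.

### 3.2 Several rounds: the trade-off

For $r\ge2$, put
$$\varphi_r(B)=\frac{1}{\log B}\Big(1+\frac{\log\log B}{r}\Big).$$

**Theorem 3.2 (Round–Accuracy Trade-off).** Fix $\gamma\in(0,1/2)$. There are positive constants $a,A,B_0$, depending only on $\gamma$, such that for all $B\ge B_0$ and $r\ge2$,
$$\big(a\,\varphi_r(B)\big)^{r-1}-B^{-\gamma}\ \le\ R_r(B)\ \le\ \big(A\,\varphi_r(B)\big)^{r-1}+B^{-\gamma}.$$

**Corollary 3.3.** As $B\to\infty$:

(i) for fixed $r\ge2$, $R_r(B)=\Theta\big((\log\log B/\log B)^{r-1}\big)$;

(ii) for fixed $\gamma\in(0,1/2)$, the least $r$ with $R_r(B)\le B^{-\gamma}$ is $(\gamma+o(1))\log B/\log\log B$.

The rate has an informal explanation. A policy with excess $\varepsilon$ can afford a first batch of only about $\varepsilon B$ queries, because the prompt may need almost none. Other prompts need about $B$ queries. Each batch reveals the missing mass curve only a logarithmic factor beyond the current sample size, and the remaining $r-1$ steps must span the ratio $1/\varepsilon$.

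The factor $1+(\log\log B)/r$ accounts for the precision these extrapolations need. It makes the gain per round of order $\log B/\log\log B$ for fixed $r$, and of order $\log B$ once $r\ge\log\log B$.

The lower bound can be placed at any coverage level.

**Theorem 3.4 (Unavoidable Fallback).** Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. There are constants $a=a(\alpha)>0$ and $B_0=B_0(\alpha,\gamma)$ with the following property. If $B\ge B_0$, $r\ge2$ and $(a\varphi_r(B))^{r-1}\ge B^{-\gamma}$, then there is a population on a finite label space such that:

(i) some allocation with budget $B$ has missing mass $\alpha$, and so attains coverage $1-\alpha$ without `EE`;

(ii) every $r$-round policy with budget $B$ has $\mathbb EM_T\ge\alpha+(a\varphi_r(B))^{r-1}$.

By (1), sets with coverage $1-\alpha$ built from such a policy contain `EE` with probability at least $(a\varphi_r(B))^{r-1}$. No choice of estimator or conformity score avoids this.

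## 4 Finite Sample Algorithm

We first give each query a price $c=1/n$, which plays the role of $-\beta^*$ in [1]. Write $L=\log n$ and
$$V_c(p)=\min_{t\in\{0,1,\dots\}}\{\theta_p(t)+ct\}.$$

**Estimating the derivative beyond the sample.** The policy simulates a unit-rate Poisson process $\Pi$, and at time $s$ it holds $\Pi(s)$ responses. The expected missing mass then decreases at rate
$$D_p(s)=\sum_yp_y^2e^{-sp_y}.$$
Let $N_j(s)$ be the number of labels seen exactly $j$ times. Its mean is $\bar N_j(p,s)=\sum_y e^{-sp_y}(sp_y)^j/j!$. Expanding the exponential gives, for complex $z$,
$$D_p(z)=\frac1{s^2}\sum_{j\ge2}j(j-1)\,\bar N_j(p,s)\,(1-z/s)^{j-2}. \tag{2}$$
Up to sign, this is the twice-differentiated Good–Toulmin series [10]. At $z=s$ only the doubleton term remains, which corresponds to the estimator of [1]. We use the higher counts as well, through the confidence set
$$\mathcal Q_s=\Big\{\text{distributions } q:\ \big|\sqrt{N_j(s)}-\sqrt{\bar N_j(q,s)}\big|\le L\ \text{ for } 2\le j\le n\Big\}.$$

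**Algorithm.** A small bonus $b$ keeps the policy from stalling when $D_p$ is within sampling noise of the price.

> **Algorithm 1: Query module with $r$ rounds**
>
> **Input:** price $c=1/n$, accuracy $\varepsilon$, exponent $\gamma\in(0,1/2)$, number of rounds $r$.
>
> - Set $\eta=(1/2-\gamma)/3$, $s_1=\lceil\varepsilon n\rceil$ and $b(s)=c\,(s_1/s)^{1+\eta}$.
> - For a distribution $q$, let $\tau(q)$ be the unique solution of $D_q(s)+b(s)=c$.
> - In round $i$, bring the number of responses to $T_i=\Pi(s_i)$. If $i<r$, set
> $$s_{i+1}=\max\Big\{s_i,\ \min_{q\in\mathcal Q_{s_i}}\lceil\tau(q)\rceil\Big\},$$
> with $s_{i+1}=s_i$ if $\mathcal Q_{s_i}$ is empty.
>
> **Output:** $Z_{T_r}$.

**Theorem 4.1 (Guarantee for Every Prompt).** Fix $\gamma\in(0,1/2)$. There are constants $A_1,C_1,n_0$, depending only on $\gamma$, with the following property. If $n\ge n_0$, $r\ge2$ and
$$\max\{n^{-\gamma},(A_1\varphi_r(n))^{r-1}\}\le\varepsilon\le1,$$
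then Algorithm 1 satisfies $\mathbb E_p[M_T+cT]\le V_c(p)+C_1\varepsilon$ for every $p$.

As in CPQ, the population is needed only to tune the price to the budget.

**Lemma 4.2 (From Price to Budget).** Let $0<\varepsilon\le1$. Suppose that for every $c\in(0,3/B]$, some policy satisfies $\mathbb E_p[M_T+cT]\le V_c(p)+\varepsilon$ for all $p$. Then, for every population, a mixture of at most two of these policies has $\mathbb ET\le B$ and $\mathbb EM_T\le\mathrm{OPT}(B)+2\varepsilon$.

With richer responses, polynomial accuracy needs only two rounds.

**Proposition 4.3 (Responses with Probabilities).** If each response $y$ is returned together with $p_X(y)$, then two rounds achieve excess missing mass $O(B^{-1/3})$, uniformly over populations.

## 5 Extended Related Works

**Missing mass and stopping.** The missing mass estimator goes back to Good [11]. Rasmussen and Starr [12] study sequential stopping when new species are rewarded and samples are costly. Bubeck, Ernst and Garivier [13] allocate samples sequentially among sources to maximize discoveries. In both settings the marginal reward is a missing mass. In CPQ it is the derivative of the missing mass.

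**Limited adaptivity.** Hall [14] showed that three stages nearly match sequential estimation of a normal mean. In bandits with horizon $N$, order $\log\log N$ batches suffice for near-minimax regret [2, 3]. To handle data-dependent batch sizes, we classify runs by the first round that crosses a fixed grid. This device is taken from Gao et al. [3].

**Approximation and analytic continuation.** Moment matching through Chebyshev polynomials is the method of Wu and Yang [15] for support size. Bounding extrapolation error by the three-lines or two-constants theorem follows [8, 9]. Our additions are the nested construction of Lemma A.3, the relative bounds of Lemma A.6, and the accounting across rounds that makes the two match.

## 6 Conclusion and Limitations

For a perfect oracle and sample-only policies, we determined the worst-case cost of batching the query module of CPQ. The bounds match up to a constant factor per round, down to accuracy $B^{-\gamma}$ for any $\gamma<1/2$.

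We make no claim at accuracy $B^{-1/2}$ or below. The constants for $r\ge2$ are not optimized, and those bounds are not informative at the small budgets used in the experiments of [1]. The upper bound assumes exact tuning of the price, and we do not analyze the cost of optimizing over $\mathcal Q_s$. Policies that predict difficulty from the text of the prompt fall outside the lower bound.

## Appendix A: Proofs

Throughout, $c=1/n$ and $L=\log n$. Constants, $o(1)$ terms and the meaning of "large $n$" never depend on $r$ or $p$.

### A.1 Preliminaries

Put $\vartheta_p(s)=\sum_yp_ye^{-sp_y}$ and $f_p(s)=\vartheta_p(s)+cs$, so that $f_p'=c-D_p$. For integers $t\ge1$ and $x\in[0,1]$, we have $0\le e^{-tx}-(1-x)^t\le tx^2e^{-tx}\le1/t$. Hence
$$\theta_p(t)\le\vartheta_p(t)\le\theta_p(t)+1/t. \tag{3}$$
Also $D_p$ is log-convex, $D_p(0)\le1$, and $D_p(s)\le1/(es)$.

The next lemma accounts for the dependence of $T$ on the sample.

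**Lemma A.1 (Fluctuations).**

(a) For deterministic $s_0\ge0$, $\ \mathbb E_p\sup_{s\ge s_0}|M_{\Pi(s)}-\vartheta_p(s)|\le4\sqrt{D_p(s_0)}$.

(b) Every policy satisfies $\mathbb E_p[M_T+cT]\ge\mathbb E_pf_p(T)-4\sqrt{D_p(0)}$.

*Proof.* (a) The first arrival times $U_y$ of the labels are independent, and $M_{\Pi(s)}=\sum_yp_y\mathbf 1\{U_y>s\}$. By truncation it suffices to treat finite sums. Symmetrization bounds the expectation by $2\,\mathbb E\sup_{s\ge s_0}|\sum_y\epsilon_yp_y\mathbf 1\{U_y>s\}|$, with independent random signs $\epsilon_y$. Given the $U_y$, these sums are partial sums in decreasing order of $U_y$. Doob's inequality bounds their expected maximum by $2(\sum_yp_y^2\mathbf 1\{U_y>s_0\})^{1/2}$. Jensen's inequality finishes the proof.

(b) Take a Poisson process independent of the policy and the responses, with arrival times $\Gamma_t$ and $\Gamma_0=0$. By (a), $\mathbb E_pM_T\ge\mathbb E_p\vartheta_p(\Gamma_T)-4\sqrt{D_p(0)}$. Since $\vartheta_p$ is convex and $\mathbb E[\Gamma_T\mid T]=T$, we have $\mathbb E_p\vartheta_p(\Gamma_T)\ge\mathbb E_p\vartheta_p(T)$. ∎

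### A.2 Proof of Theorem 3.1

For $u\in[0,1]$ and $z\ge0$ we have $u-u^z\le\kappa z$, with $0^0=1$. Indeed, the left side is nonpositive for $z\le1$. For $z=1/w>1$, maximizing $w(u-u^{1/w})$ over $u$ gives $(1-w)w^{1/(1-w)}$. Apply this with $u=(1-\pi(Y\mid X))^B$ and $z=T(X)/B$, and take expectations. This proves the inequality, and hence $R_1(B)\le\kappa$.

For sharpness, let $(w,u)$ attain the maximum. Make a fraction $w$ of the prompts uniform on $k=\lceil B/\log(1/u)\rceil$ labels, and make the rest deterministic. In one round, $T$ is independent of the prompt and the responses. Jensen's inequality gives $\mathbb EM_T\ge w(1-1/k)^B\to wu$. An allocation can give one query to each deterministic prompt and $\lfloor(B-1)/w\rfloor$ queries to each of the others. Its missing mass tends to $wu^{1/w}$, and $wu-wu^{1/w}=\kappa$. ∎

### A.3 Proof of Theorem 3.4

We first construct idealized cost curves, then realize them by random distributions, and finally assemble the population. Write $\|\cdot\|$ for the total variation norm of a measure.

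**Lemma A.2 (Moment Matching).** Let $0<x^-\le x^+/2$, let $m\ge1$ be an integer, and let $\xi$ be a finite positive measure on $[0,x^+]$. There is a signed measure $\sigma$ on $[x^-,x^+]$ with the same moments of orders $0,\dots,m$ as $\xi$, and
$$\|\sigma\|\le\|\xi\|\exp\big(3m\sqrt{x^-/x^+}\big).$$

*Proof.* Let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $[x^-,x^+]$. By the extremal property of Chebyshev polynomials, on $[0,x^+]$ we have
$$|P|\le\cosh\big(m\operatorname{arccosh}(1+4x^-/x^+)\big)\le\exp\big(m\sqrt{8x^-/x^+}\big).$$
This bounds the norm of $P\mapsto\int P\,d\xi$ on a subspace of $C[x^-,x^+]$. Apply the Hahn–Banach and Riesz representation theorems. ∎

A *spectrum* is a finite positive measure $\nu$ with compact support in $[c,\infty)$ and $\int x^{-1}d\nu\le1/2$. Define
$$D_\nu(s)=\int e^{-sx}\,d\nu(x),\qquad f_\nu(s)=1-\int_0^sD_\nu+cs .$$
Since $f_\nu(0)=1$ and $f_\nu(s)\ge cs$, the minimum of $f_\nu$ is attained in $[0,n]$. Set $m=\lceil20L\rceil$.

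**Lemma A.3 (Ladder).** There is an absolute constant $a_0>0$ such that the following holds for large $n$ and all $r\ge2$. There exist a number $\varepsilon_0\ge(a_0\varphi_r(n))^{r-1}$, times $\varepsilon_0n\le t_1<\dots<t_r\le n/2$, and spectra $\nu_1,\dots,\nu_r,\nu_*$ of norm at most $6c\,e^{(\log L)^2}$, such that:

(a) $f_{\nu_i}(t)\ge\min f_{\nu_i}+\varepsilon_0$ for $t\ge t_i$, and $f_{\nu_*}(t)\ge\min f_{\nu_*}+\varepsilon_0$ for $t\le t_r$;

(b) for $2\le i\le r$, the measure $\nu_i-\nu_*$ is supported on $(0,m/(16t_{i-1})]$ and annihilates all polynomials of degree at most $m$.

*Proof.* **Parameters.** Choose
$$(\lambda,d,v)=\begin{cases}\big(\tfrac18\log L,\ 1,\ \tfrac r4\log L\big),& r\le\log L,\\ (2,\ e^{-4r},\ 8),& r>\log L,\end{cases}\qquad \rho=\frac{288\,mv}{\lambda^2}.$$
For large $n$, both cases satisfy $\lambda\ge2$, $v\ge4\lambda$ and $2e^{2\lambda}\le\rho\le C/\varphi_r(n)$, with $C$ absolute. For $2\le i\le r$ define
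$$H_i=2d\,e^{2\lambda(r-i)},\qquad g_i=\tfrac12\min\{1,H_{i+1}\}\ \ (i<r),\qquad g_r=de^{-\lambda}/8 .$$
Then $4H_i/g_i=8\max\{H_i,e^{2\lambda}\}$ for $i<r$, and $4H_r/g_r=64e^\lambda$. In the first case $H_i\le2e^{v-4\lambda}$, and in the second $H_i\le1$. In both cases it follows that
$$4H_ie^{-v}\le g_i. \tag{4}$$

Put
$$t^*=\tfrac n8\log(1+d),\qquad h=\tfrac n8g_r,\qquad t_r=t^*-h,\qquad t_i=t_r\rho^{-(r-i)}.$$
Then $dn/12\le t_r\le n/2$ and $h\le t_r/2$. For $i\ge2$ let $x_i^-=2v/t_i$ and $x_i^+=m/(16t_{i-1})$. We have $x_i^-/x_i^+=\lambda^2/(9m^2)\le1/2$. So Lemma A.2 on $[x_i^-,x_i^+]$ increases norms by a factor of at most $e^\lambda$.

**Construction.** Let $S_{r+1}$ be an atom of mass $c(1+d)$ at $8c$. For $i=r,r-1,\dots,2$, take three steps.

- Choose a multiple $\xi_i$ of $S_{i+1}$ to remove. For $i=r$, take $\xi_r=(1-e^{-4g_r})S_{r+1}$. For $i<r$, choose the factor in $[0,1]$ so that $\|S_{i+1}-\xi_i\|=c(1-g_i)$.
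- Let $\sigma_i$ on $[x_i^-,x_i^+]$ match the moments of $\xi_i$, by Lemma A.2. The lemma applies because $8c\le x_r^+\le\dots\le x_i^+$.
- Write $\sigma_i=\sigma_i^+-\sigma_i^-$ for the Jordan decomposition, and set $S_i=S_{i+1}+\sigma_i^-$.

We claim that
$$\|\sigma_i\|\le cH_i,\qquad\|S_i\|\le c(1+H_i). \tag{5}$$
For $i=r$, we have $\|\xi_r\|\le8cg_r$, so $\|\sigma_r\|\le cd$ and (5) holds. For $i<r$, induction gives $\|\xi_i\|\le2cH_{i+1}$, so $\|\sigma_i\|\le2e^\lambda cH_{i+1}$. Now use $1+2e^\lambda\le e^{2\lambda}$.

Define $\nu_*=S_2$ and $\nu_1=0$. For $2\le i\le r$ define
$$\nu_i=\nu_*-\xi_i+\sigma_i=(S_{i+1}-\xi_i)+\sigma_i^++\sum_{2\le j<i}\sigma_j^- . \tag{6}$$
These measures are positive and satisfy (b). Each is dominated by $S_{r+1}+\sum_j|\sigma_j|$. Its norm is therefore at most $2c+2cH_2\le6c\,e^{(\log L)^2}$, and
$$\int x^{-1}d\nu\le\frac14+\sum_j\frac{cH_jt_j}{2v}\le\frac14+\frac{cdt_r}{v}\sum_{k\ge0}\Big(\frac{e^{2\lambda}}\rho\Big)^k\le\frac12 .$$
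So they are spectra.

**Costs.** For $s\ge t_i/2$, the $\sigma$-terms in (6) contribute to $D_{\nu_i}(s)$ at most
$$\sum_{j\le i}cH_je^{-v\rho^{i-j}}\le cH_i\sum_{k\ge0}e^{2\lambda k-v(1+k)}\le2cH_ie^{-v}\le cg_i/2,$$
by (4) and (5). Recall that $f_\nu'=c-D_\nu$. We treat each spectrum in turn.

- For $i=1$, stopping at $t\ge t_1$ loses at least $ct_1$.
- For $2\le i<r$, we have $D_{\nu_i}\le c(1-g_i/2)$ on $[t_i/2,\infty)$. Stopping at $t\ge t_i$ loses at least $cg_it_i/4\ge cdt_1/8$.
- For $i=r$ and $s\ge t_r-h=t^*-2h$, the remaining atom contributes $ce^{8c(t^*-s)-4g_r}\le ce^{-2g_r}\le c(1-g_r)$. Stopping at $t\ge t_r$ loses at least $cg_rh/2=g_r^2/16$.
- For $\nu_*$ and $s\le t^*$, we have $D_{\nu_*}(s)\ge ce^{8c(t^*-s)}\ge c+8c^2(t^*-s)$. Stopping at $t\le t_r$ loses at least $4c^2h^2=g_r^2/16$.

Each of these four lower bounds is at least $\varepsilon_0:=d^2\rho^{-(r-1)}/1024$. Since $d^2\ge e^{-16(r-1)}$ and $\rho\le C/\varphi_r(n)$, we get $\varepsilon_0\ge(a_0\varphi_r(n))^{r-1}$. ∎

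**Lemma A.4 (Realization).** To each spectrum $\nu$ of Lemma A.3 one can associate a random distribution $p$ on $\{1,\dots,\lceil n^{30}\rceil\}$ such that:

(a) there is a random variable $\Xi$ with $\mathbb E\Xi\le n^{-1/2+o(1)}$, $\sqrt{D_p(0)}\le\Xi$, and
$$f_\nu(s)-n^{-10}s-\Xi\le f_p(s)\le f_\nu(s)+\Xi\quad\text{for all }s\ge0;$$

(b) if $t_1\ge\sqrt n$ and $2\le i\le r$, the laws of the first $\lfloor t_{i-1}\rfloor$ responses under $\nu_i$ and $\nu_*$, averaged over $p$, are within $7n^{-1/2}$ in total variation.

*Proof.* Add an atom at $\zeta=n^{-10}$ to obtain a measure $\tilde\nu$ with $\int x^{-1}d\tilde\nu=1$. The added mass is at most $\zeta$. Draw points $x_k$ from a Poisson point process with intensity $x^{-2}d\tilde\nu(x)$. The total intensity is at most $n^{10}$. Give each point an independent uniform label and the probability $x_k/W$, where $W=\sum_kx_k$. Points with equal labels are merged. If there are no points, let $p$ be a point mass.

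(a) We have $\mathbb EW=1$ and $\operatorname{Var}W=\mathbb E\sum_kx_k^2=\|\tilde\nu\|\le n^{-1+o(1)}$. Except with probability $n^{-10}+4\|\tilde\nu\|$, the labels are distinct and $W\ge1/2$. On that event,
$$D_p(0)\le4\sum_kx_k^2,\qquad\Big|\vartheta_p(s)-\sum_kx_ke^{-sx_k}\Big|\le2|W-1|,$$
because $|e^{-u/W}-e^{-u}|\le|\log W|/e\le|W-1|$ for $u\ge0$.

The centered process $z\mapsto\sum_kx_k\mathbf 1\{x_k\le z\}$ is a martingale with final variance $\|\tilde\nu\|$. Each function $e^{-sx}$ is a mixture of the indicators $\mathbf 1\{x\le z\}$. Doob's inequality therefore gives
$$\mathbb E\sup_s\Big|\sum_kx_ke^{-sx_k}-\int x^{-1}e^{-sx}d\tilde\nu\Big|\le2\|\tilde\nu\|^{1/2}.$$
Finally, $\int x^{-1}e^{-sx}d\tilde\nu+cs$ lies between $f_\nu(s)-\zeta s$ and $f_\nu(s)$. Take $\Xi$ to be the sum of this supremum, $2|W-1|$ and $2(\sum_kx_k^2)^{1/2}$, and take $\Xi=1$ on the exceptional event.

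(b) Let point $k$ emit its label at the times of a Poisson process of rate $x_k$. Given the points and labels, the successive emissions are independent draws from $p$. Observe them up to time $s=2t_{i-1}\le n$. Their number has mean $s$ and variance $s+s^2\|\tilde\nu\|$. By Chebyshev's inequality, it is below $t_{i-1}$ with probability at most $3n^{-1/2}$.

The numbers of points that emit exactly $j\ge1$ times are independent Poisson variables, with means
$$\mu_j=\frac{s^j}{j!}\int x^{j-2}e^{-sx}d\tilde\nu .$$
Given these numbers, the law of the observed sequence does not depend on $\nu$. Write $\mu_j$ and $\mu_j'$ for the means under $\nu_i$ and $\nu_*$. The two observed sequences are within $\sum_{j\ge1}|\mu_j-\mu_j'|$ in total variation. Since $\sum_jj\mu_j=\sum_jj\mu_j'=s$, this is at most
$$\sum_{j\ge2}(j+1)|\mu_j-\mu_j'|\le2s^2\sum_{k\ge0}\Big|\int\frac{(sx)^k}{k!}e^{-sx}\,d(\tilde\nu_i-\tilde\nu_*)\Big| .$$
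The atom at $\zeta$ contributes at most $\zeta$ to the last sum. For the rest, expand $e^{-sx}$. By Lemma A.3(b), all terms of degree at most $m$ vanish, and $2sx\le m/4$ on the support. What remains is at most
$$\|\nu_i-\nu_*\|\sum_{l>m}\frac{(m/4)^l}{l!}\le3(e/4)^m\le3n^{-7}.$$
The total distance is at most $6n^{-1/2}+8n^{-5}\le7n^{-1/2}$. ∎

**The population.** Put $\alpha_0=\min\{\alpha,1-\alpha\}/2$, $n=8B/\alpha_0$ and $a=a_0\alpha_0/400$. For large $B$ we have $\varphi_r(B)\le2\varphi_r(n)$, so
$$B^{-\gamma}\le(a\varphi_r(B))^{r-1}\le\frac{\alpha_0\varepsilon_0}{64(r+1)} . \tag{7}$$
In particular $t_1\ge\sqrt n$ and $r\le L$.

We define the population together with a reference allocation $T^\circ$. The prompt records its type, its distribution $p$, and an independent uniform variable.

- *Hard types.* Each $i\in\{1,\dots,r,*\}$ has probability $\alpha_0/(16(r+1))$, with $p$ drawn by Lemma A.4. Here $T^\circ$ is a minimizer of $f_{\nu_i}$, rounded up.
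- *Ballast.* The distribution is uniform on $k=\lceil n/3\rceil$ labels. Here $T^\circ=\lceil k\log(n/k)\rceil\ge n/3$ is the minimizer of $f_p$, rounded up.
- *Padding.* The distribution is a point mass, or is uniform on $\lceil n\rceil$ labels. Here $T^\circ=1$.

With no ballast, $\mathbb ET^\circ\le B/2+2$. With ballast probability $15\alpha_0/16$, $\mathbb ET^\circ\ge5B/2$. Choose the ballast probability in between so that $\mathbb ET^\circ=B$. The hard and ballast types have total probability at most $\alpha_0<\alpha$, and the padding has probability at least $1-\alpha_0>\alpha$. For large $n$ we can therefore split the padding so that $T^\circ$ has missing mass exactly $\alpha$. This proves (i).

**The lower bound.** Fix an $r$-round policy with $\mathbb ET\le B$. Put $t_0=0$ and
$$E_i=\{T_{i-1}\le t_{i-1},\ T_i>t_i\}\quad(1\le i\le r),\qquad E_*=\{T\le t_r\}.$$
At least one of these events always occurs. The event $E_i$ is determined by the internal randomness and the first $\lfloor t_{i-1}\rfloor$ responses. Write $\Pr_i$ for probability given type $i$. Lemma A.4(b) gives
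$$\Pr\nolimits_*(E_*)+\sum_{i=1}^r\Pr\nolimits_i(E_i)\ge1-7rn^{-1/2}\ge\tfrac12 .$$

By Lemmas A.1(b), A.4(a) and A.3(a), each hard type satisfies
$$\mathbb E_i[M_T+cT]\ge\min f_{\nu_i}+\varepsilon_0\Pr\nolimits_i(E_i)-n^{-10}\mathbb E_iT-n^{-1/2+o(1)}.$$
By (3) and Lemma A.4(a), the corresponding cost of $T^\circ$ is at most $\min f_{\nu_i}+n^{-1/2+o(1)}$.

On the two uniform types, $T^\circ$ costs at most $\min f_p+c$. The policy costs at least $\min f_p-O(n^{-1/2})$, by Lemma A.1(b). On point masses, $T^\circ$ costs $c$ and no policy costs less.

Average over the types and use $\mathbb ET\le B=\mathbb ET^\circ$. This gives
$$\mathbb EM_T-\alpha\ge\frac{\alpha_0\varepsilon_0}{32(r+1)}-n^{-1/2+o(1)} .$$
For large $B$ the last term is at most $B^{-\gamma}$, and (7) yields (ii). ∎

### A.4 Proof of Theorem 4.1

Here $C$ denotes constants that depend only on $\gamma$. Fix $p$. Write $G_q=D_q+b$, $G=G_p$ and $\tau=\tau(p)$, and define the relative margin
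$$\delta(s)=G(s)/c-1 .$$
Each $G_q$ is the Laplace transform of a positive measure. Since $cs_1\le2\varepsilon$, we have $s_1<\tau(q)\le3n$ and $\int_{s_1}^\infty b\le2\varepsilon/\eta$. With $K=1+2/\eta$, Cauchy–Schwarz gives $G(s)^2\le-G'(s)\int_s^\infty G\le-KG'(s)$ for $s\ge s_1$. Therefore
$$\tau-s\le Kn\,\delta(s)\qquad(s_1\le s\le\tau). \tag{8}$$

**The good event.** Each $N_j(s)$ is a sum of independent indicators. The Chernoff bound, together with $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$, gives
$$\Pr\Big(\big|\sqrt{N_j(s)}-\sqrt{\bar N_j(p,s)}\big|>L\Big)\le2e^{-L^2}.$$
So with probability at least $1-1/n$, we have $p\in\mathcal Q_s$ for all integers $s\le4n$. On this *good event*, $s_i\le\lceil\tau\rceil$ for all $i$.

**Settled times.** Call $s\ge s_1$ *settled* if $\delta(s)\le\max\{\sqrt\varepsilon,\ b(s)/(2c)\}$. A settled $s$ has $\delta(s)\le1$. If also $s\le\tau$, then
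$$\int_s^\tau(G-c)\le K\varepsilon. \tag{9}$$
When $\delta(s)\le\sqrt\varepsilon$, this follows from (8). When $c\delta(s)\le b(s)/2$, we have $G(2s)\le G(s)-b(s)/2\le c$. Then $\tau\le2s$, and the integral is at most $sb(s)/2\le\varepsilon$.

We will show that, on the good event, some $s_i$ is settled.

**Lemma A.5 (Local Accuracy).** For large $n$, if $s$ is an unsettled integer and $p,q\in\mathcal Q_s$, then
$$|G(z)-G_q(z)|\le n^{-\eta}c\,\delta(s)\qquad\text{for all complex } z \text{ with } |z-s|\le\eta s .$$

*Proof.* Since $s$ is unsettled, $s<\tau\le3n$ and $G(s)>c$. Membership in $\mathcal Q_s$ gives, for $2\le j\le n$,
$$|\bar N_j(p,s)-\bar N_j(q,s)|\le4L\sqrt{\bar N_j(p,s)}+4L^2 .$$
This also holds for $j>n$, where both means are at most $s/j\le3$. By (2), log-convexity and $D_p(0)\le1$,
$$\bar N_j(p,s)\,\eta^{j-2}\le s^2D_p((1-\eta)s)\le s^2D_p(s)^{1-\eta}\le s^2G(s)\,n^\eta .$$
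Insert these bounds in (2) and use $s\sqrt{G(s)}\ge1$. This gives
$$|G(z)-G_q(z)|\le CL^2n^{\eta/2}\sqrt{G(s)}/s .$$

If $\delta(s)\ge1$, use $\sqrt{G(s)}\le\sqrt{2c}\,\delta(s)$ and $s\ge\varepsilon n$. If $\delta(s)<1$, use $\sqrt{G(s)}\le\sqrt{2c}$ and $sc\,\delta(s)\ge sb(s)/2\ge\varepsilon^{1+\eta}/6$. In both cases,
$$\frac{|G(z)-G_q(z)|}{c\,\delta(s)}\le\frac{CL^2n^{\eta/2}}{\varepsilon^{1+\eta}\sqrt n}\le CL^2n^{-2\eta}\le n^{-\eta}.\qquad∎$$

Define
$$\delta_i=\delta(s_i),\qquad y_i=\log(1+\delta_i),\qquad u_i=\eta^2L\,s_i/s_{i+1}.$$
The next lemma shows that a round with little growth in sample size must reduce the margin substantially.

**Lemma A.6 (Progress).** On the good event, if $s_i$ and $s_{i+1}$ are unsettled, then:

(a) $\delta_{i+1}\le26\,\delta_ie^{-u_i}$;

(b) if $u_i\le y_i$, then $y_{i+1}\le y_i+4-\eta\sqrt{u_iy_i}$.

*Proof.* Write $s=s_i$. Let $q$ attain the minimum in Algorithm 1, and put $h=\tau(q)-s$. Lemma A.5 gives $c<G_q(s)\le c+2c\delta_i$, so $h>0$. Also $s+h\le s_{i+1}$, so $G(s+h)>c$.

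For $x\ge0$ and $\operatorname{Re}w\ge0$,
$$|1-e^{-xw}|\le\min\{2,x|w|\}\le4\,|1+w/h|\,(1-e^{-xh}).$$
Integrate this against the measures that represent $G(s+\cdot)$ and $G_q(s+\cdot)$. Since $G(s)-G(s+h)\le c\delta_i$ and $G_q(s)-G_q(s+h)\le2c\delta_i$, the analytic function
$$F(w)=\frac{G(s+w)-G_q(s+w)}{13\,c\delta_i\,(1+w/h)}$$
satisfies $|F|\le1$ on the right half-plane. By Lemma A.5, $|F|\le n^{-\eta}$ on the disc with diameter $[0,\eta s]$.

The map $z\mapsto\eta s/z$ preserves the right half-plane and sends the line $\operatorname{Re}z=1$ into this disc. Apply Hadamard's three-lines theorem to $F(\eta s/z)$ on $\epsilon\le\operatorname{Re}z\le1$, and let $\epsilon\downarrow0$. This gives $|F(v)|\le\exp(-\eta^2Ls/v)$ for real $v\ge\eta s$. Since $\eta^2Ls=u_is_{i+1}\ge u_ih$, for all $0<v\le h$ we obtain
$$G(s_{i+1})\le G(s+v)\le G_q(s+v)+26\,c\delta_i\exp\big(-\min\{\eta L,\ u_ih/v\}\big). \tag{10}$$

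For (a), take $v=h$ and use $G_q(s+h)=c$ and $u_i\le\eta L$.

For (b), take $v=h\sqrt{u_i/y_i}$. Log-convexity gives
$$G_q(s+v)\le(2ce^{y_i})^{1-v/h}c^{v/h}\le2c\,e^{y_i-\sqrt{u_iy_i}} .$$
Also $\delta_i\le\delta_1=D_p(s_1)/c\le1/\varepsilon$, so $\sqrt{u_iy_i}\le y_i\le L$. Hence (10) gives $e^{y_{i+1}}\le28\,e^{y_i-\eta\sqrt{u_iy_i}}$. ∎

**Counting rounds.** Suppose that the good event holds and that $s_1,\dots,s_r$ are all unsettled. Then $1/\varepsilon\ge\delta_1\ge\dots\ge\delta_r>\sqrt\varepsilon$. Put $\ell=\log(1/\varepsilon)$. Taking $A_1\ge1$ ensures that $\ell\le(r-1)\log L$. By Lemma A.6(a),
$$\sum_{i<r}(u_i-4)_+\le\log(\delta_1/\delta_r)\le3\ell/2. \tag{11}$$

Call step $i$ *short* if $s_{i+1}<2s_i$. A short step has $u_i>\eta^2L/2$. By (11), the number $J$ of short steps is at most $6(r-1)\log L/(\eta^2L)$. For large $n$, this implies $J<r-1$ and $L^J\le2^{r-1}$.

Let $k\ge r-1-J$ be the last step that is not short. Then $s_{k+1}\le2(\tau-s_k)$. By (8) and $s_{k+1}\le3n$, we get $s_{k+1}\le2Kn\min\{1,\delta_k\}$. Since $\varepsilon n\le s_1=s_{k+1}\prod_{i\le k}\big(u_i/(\eta^2L)\big)$,
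$$\varepsilon L^{r-1}\le C^{r-1}\min\{1,\delta_k\}\prod_{i\le k}u_i . \tag{12}$$
We split the indices $i\le k$ into three groups.

*Group 1: $i<k$ and $\delta_i<1$.* These indices form a possibly empty interval ending at $k-1$. By Lemma A.6(a), $u_i\le e^{u_i}\le26\delta_i/\delta_{i+1}$. The product telescopes, and is at most $26^{r-1}/\min\{1,\delta_k\}$.

*Group 2: $\delta_{i+1}\ge1$.* We claim that
$$\sqrt{u_i}\le C\big(1+\sqrt{y_i}-\sqrt{y_{i+1}}\big).$$
If $u_i\le y_i$, divide Lemma A.6(b) by $\sqrt{y_i}\ge\sqrt{\log2}$. If $u_i>y_i$, Lemma A.6(a) gives $1\le\delta_{i+1}\le26e^{y_i-u_i}\le26$. Then $u_i\le y_i+4$ and $y_{i+1}\le4$, and the claim follows again. Since $y_1\le1+\ell$, the sum of $\sqrt{u_i}$ over this group is at most $C(r+\sqrt\ell)$.

*Group 3: the remaining indices.* There are at most two, namely $k$ and an index with $\delta_i\ge1>\delta_{i+1}$. Each has $u_i\le4+3\ell/2$, by (11).

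Over Groups 2 and 3 together, $\sum\sqrt{u_i}\le C(r+\sqrt\ell)$. Pad these terms with ones to make $r-1$ terms, and apply the AM–GM inequality. The product of these $u_i$ is at most
$$\big(C(1+\ell/r^2)\big)^{r-1}\le\big(C(1+(\log L)/r)\big)^{r-1}.$$
Now (12) gives $\varepsilon\le(C\varphi_r(n))^{r-1}$, with $C$ independent of $A_1$. Choosing $A_1>C$ gives a contradiction. So on the good event some $s_i$ is settled.

**Conclusion.** The function $\Phi(s)=f_p(s)+\int_s^\infty b$ has derivative $c-G$, so it is minimized at $\tau$. On the good event, some settled $s_i$ satisfies $s_i\le s_r\le\tau+1$. By (9) and $\Phi'\le c$,
$$f_p(s_r)\le\Phi(s_r)\le\Phi(\tau)+K\varepsilon .$$
Let $t$ attain $V_c(p)$. By (3),
$$\Phi(\tau)\le\Phi(t+s_1)\le V_c(p)+1/s_1+cs_1+2\varepsilon/\eta\le V_c(p)+C\varepsilon .$$

Let $s_0=\min\{s\ge s_1:G(s)\le2c\}$, which is deterministic. On the good event $s_r\ge s_0$. By Lemma A.1(a), replacing $\vartheta_p(s_r)$ by $M_T$ on this event adds at most $4\sqrt{2c}\le6\varepsilon$ in expectation. The bad event contributes at most $5/n$ to $\mathbb E_p[M_T+cs_r]$.

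Finally, each $s_{i+1}$ is bounded and is determined by the observations up to time $s_i$. Hence $\mathbb E_pT=\mathbb E_ps_r$, and $\mathbb E_p[M_T+cT]\le V_c(p)+C_1\varepsilon$. ∎

### A.5 Proof of Lemma 4.2

For every price $c$, we have $\mathbb EV_c(p_X)\le\mathrm{OPT}(B)+cB$. Take the prices $c_k=k\varepsilon/B$ for $1\le k\le\lceil2/\varepsilon\rceil$. Let $B_k$ be the mean query count of the $k$-th policy over the population. Its excess missing mass is at most $\varepsilon+c_k(B-B_k)$.

If $B_1\le B$, use the first policy, whose excess is at most $2\varepsilon$. Otherwise, note that $c_kB_k\le1+\varepsilon\le2$, so the last policy meets the budget. Hence $B_k>B\ge B_{k+1}$ for some $k$. Mix these two policies, with weight $w$ on the second, so that the mean query count is $B$. The excess is at most
$$\varepsilon+(c_{k+1}-c_k)\,w\,(B-B_{k+1})\le2\varepsilon.\qquad∎$$

### A.6 Proofs of Theorem 3.2 and Corollary 3.3

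For the lower bound, use Theorem 3.4 with $\alpha=1/2$. If $(a\varphi_r(B))^{r-1}<B^{-\gamma}$, the bound follows from $R_r(B)\ge0$, which a population of point masses shows.

For the upper bound, fix $\gamma'\in(\gamma,1/2)$ and take the constants of Theorem 4.1 for $\gamma'$, with $C_1\ge1$. Put
$$\varepsilon=\max\{(B/3)^{-\gamma'},\ (2A_1\varphi_r(B))^{r-1}\}.$$
For large $B$, every $n\ge B/3$ satisfies $\varphi_r(n)\le2\varphi_r(B)$. If $C_1\varepsilon\le1$, Theorem 4.1 and Lemma 4.2 give $R_r(B)\le2C_1\varepsilon$. Otherwise this bound is trivial. The theorem follows with $A=4C_1A_1$.

Part (i) of the corollary is immediate. For (ii), apply the theorem with an exponent in $(\gamma,1/2)$. Then use $R_1\ge R_2$ and $\log(1/\varphi_r(B))=(1+o(1))\log\log B$, uniformly in $r\ge2$. ∎

### A.7 Proof of Proposition 4.3

At price $c=1/n$, draw $k=\lceil n^{2/3}\rceil$ responses $Y_1,\dots,Y_k$, and form $\hat\theta(t)=k^{-1}\sum_j(1-p_{Y_j})^t$. The functions $x\mapsto(1-x)^t$ are monotone with values in $[0,1]$. So $\sup_t|\hat\theta(t)-\theta_p(t)|$ is at most the Kolmogorov distance between the empirical and true laws of $p_{Y_1}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its mean is $O(k^{-1/2})$.

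In the second round, draw $\hat t\in\arg\min_t\{\hat\theta(t)+ct\}$ fresh responses. Given the first batch, the expected missing mass is at most $\theta_p(\hat t)$. Hence
$$\mathbb E_p[M_T+cT]\le V_c(p)+ck+O(k^{-1/2})=V_c(p)+O(n^{-1/3}).$$
The proof of Lemma 4.2 applies unchanged to these policies and gives the claim. ∎
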